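# Every eigenstate of a chaotic Fermi gas with weak random interactions is nearly Fermi–Dirac

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fermions that populate $N$ levels of the Gaussian unitary ensemble and interact through a Gaussian random two-body term of strength $\lambda$ (the complex SYK$_2$+SYK$_4$ model). At $\lambda=0$ every occupation number is conserved. Fix an accuracy $\delta$, and let $\lambda>0$ lie below a threshold that depends on $\delta$ but not on $N$. We prove that, with probability tending to one as $N\to\infty$, *every* eigenstate of definite particle number has a coarse-grained occupation profile within $\delta$ of the Fermi–Dirac distribution set by its energy and filling. Every initial state is equally close to the Fermi–Dirac family on average over a time of order $\lambda^{-2}$, independent of $N$. This establishes strong eigenstate thermalization for the occupation profile in the limit $N\to\infty$ followed by $\lambda\to0$. The proof applies to any bounded single-particle spectrum whose limiting density is Hölder continuous with exponent $1/3$ and positive exactly on an interval.

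---

The eigenstate thermalization hypothesis (ETH) explains the approach of an isolated quantum system to equilibrium by asserting that its eigenstates are already thermal [1–3]. Its weak form concerns most eigenstates. It follows from counting and holds even in integrable systems [4]. Its strong form allows no exceptions, and it is this form that makes every initial state thermalize [5]. Strong ETH can fail in non-integrable models [6], and it is hard to prove because a single exceptional state among exponentially many must be excluded.

A Fermi gas in a chaotic medium poses the question sharply. Its single-particle motion is ergodic, yet without interactions any occupation of the single-particle levels is stationary. Liao, Vikram and Galitski [7] found an exponential ramp in the spectral form factor of this gas (see also Ref. [8]) and traced it to soft modes. They proposed that interactions make the gas ergodic by dephasing these modes, a mechanism later developed in perturbative field theory [9]. Heuristic and numerical studies have long suggested that the eigenstates then acquire Fermi–Dirac occupations [2,10].

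Rigorous results for all eigenstates are known for Wigner matrices [11], for certain Clifford circuits [12], and for the spatial density of free fermions [13]. Reference [13] explicitly leaves aside the interacting gas and its momentum distribution. The eigenvectors of the pure Sachdev–Ye–Kitaev (SYK) model have also been studied rigorously [14]. That model has a rotation invariance, which a one-body term breaks. In this work we treat every eigenstate of a time-independent Fermi gas with a weak but extensive random two-body interaction, for the observables that are conserved when the interaction is absent.

*Model*— We consider

$$
\hat H=\sum_{k=1}^N\varepsilon_k\hat n_k+\lambda\hat V,\qquad
\hat V=N^{-3/2}\sum_{i<j,\;k<l}J_{ij;kl}\,\hat c_i^\dagger\hat c_j^\dagger\hat c_l\hat c_k ,\tag{1}
$$

where $\hat n_k=\hat c_k^\dagger\hat c_k$. The matrix $J$, indexed by pairs, is drawn from the Gaussian unitary ensemble (GUE) with $\mathbb E|J_{ij;kl}|^2=1$. Throughout we make the following assumption.

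**(A)** The levels $\varepsilon_1\le\dots\le\varepsilon_N$ lie in a fixed bounded interval. Their empirical distribution converges weakly to a density $\rho$ that is Hölder continuous on $\mathbb R$ with exponent $1/3$, positive on an open interval $I$, and zero outside $I$.

The law of $\hat V$ is invariant under changes of the single-particle basis, and GUE eigenvalues satisfy (A) almost surely. Equation (1) therefore includes the model of Ref. [7] with an independent interaction added.

Let $\mathcal F$ consist of the Fermi–Dirac functions $f(\varepsilon)=(1+e^{\beta\varepsilon+\alpha})^{-1}$ with $\alpha,\beta\in\mathbb R$, together with their limits: the indicators of half-lines and the constants $0$ and $1$. We measure the distance from equilibrium by

$$
\hat\Delta_f=\sup_\varepsilon\Big|\frac1N\sum_{\varepsilon_k\le\varepsilon}\hat n_k-\int_{-\infty}^{\varepsilon}\rho f\,\Big|,\qquad
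\hat\Delta=\min_{f\in\mathcal F}\hat\Delta_f .\tag{2}
$$

Both operators are diagonal in the occupation basis and are defined configuration by configuration. To probe finer scales, fix even integers $\ell_N=o(N)$ and divide the levels into consecutive blocks of length $\ell_N$, the last one possibly shorter. Let $\hat n_{[k]}$ be the mean occupation of the block containing $k$.

*Results*— The constants $\lambda_0$ and $t_0$ below depend only on $\delta$, on $\rho$, and on the interval containing the levels. Probabilities refer to $J$.

**Theorem 1 (all initial states).** *Assume (A). For every $\delta>0$ there are $\lambda_0,t_0>0$ with the following property. Fix $0<\lambda\le\lambda_0$ and put $T=t_0/\lambda^2$. For all sufficiently large $N$, with probability at least $1-e^{-2N}$, every normalized initial state satisfies*

$$
\overline{\langle\hat\Delta\rangle}\le\delta ,\tag{3}
$$

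$$
\frac1N\sum_k\Big|\overline{\langle\hat n_k\rangle}-\overline{\langle\hat n_{[k]}\rangle}\Big|\le\delta ,\tag{4}
$$

*where the bar is the average over $0\le t\le T$.*

Let $\Pi(f)=(\int\rho f,\int\varepsilon\rho f)$. For a filling $\nu$ and an energy density $e$, let $f_{\nu,e}\in\mathcal F$ minimize $|\Pi(f)-(\nu,e)|$. This is the usual thermal distribution whenever one with these moments exists.

**Theorem 2 (all eigenstates).** *Assume (A). For every $\delta>0$ there is $\lambda_0>0$ with the following property. Fix $0<\lambda\le\lambda_0$. For all sufficiently large $N$, with probability at least $1-e^{-N}$, every normalized eigenstate of $\hat H$ with energy $Ne$ and particle number $N\nu$ satisfies*

$$
\langle\hat\Delta_{f_{\nu,e}}\rangle\le\delta ,\tag{5}
$$

*and also Eq. (4) without the time average.*

No energy or filling is excluded. The absolute value in Eq. (2) stands inside the expectation, so Eq. (5) controls the outcome of a single measurement. Equation (4) says that nearby levels have nearly equal mean occupations. Thus no eigenstate retains the irregular pattern of zeros and ones of a typical free eigenstate. Both statements fail at $\lambda=0$.

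*Details of calculation*— Write $\rho=\sum_b\rho_b$ as a finite sum of nonnegative Hölder-$1/3$ functions. For each $N$, divide the levels into classes $b$ so that $N^{-1}\sum_{k\in b}\delta_{\varepsilon_k}\to\rho_b$ weakly. Define the class occupations and their thermal values,

$$
\hat\nu_b=\frac1N\sum_{k\in b}\big(\hat n_k-\tfrac12\big),\qquad
\mathcal E=\Big\{\Big(\int\rho_b\,(f-\tfrac12)\Big)_b:\ f\in\mathcal F\Big\}.\tag{6}
$$

Let $\Phi$ be a real polynomial with $|\Phi|\le\delta$ on $\mathcal E$. Expand $N\Phi(\hat\nu)$ in the variables $\hat n_k-\frac12$ and delete the monomials in which a level is repeated. The resulting Hermitian operator $\hat F$ satisfies $\|\hat F-N\Phi(\hat\nu)\|=O(1)$. Put $\hat W(z)=e^{-iT(\hat H+z\hat F)}$. Our main estimate, proved in the Supplemental Material, is the following.

**Proposition 1.** *There are $\theta_0,\lambda_0,C>0$, depending only on $(\rho_b)$, $\Phi$ and $\delta$, such that for $0<\lambda\le\lambda_0$, $T\ge1$ and $\theta=\theta_0\lambda^2$,*

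$$
\limsup_{N\to\infty}\ \sup_{|z|=\theta}\ \frac1N\ln\mathbb E\,\mathrm{Tr}\,\hat W(z)^\dagger\hat W(z)\le C+7\delta\theta T.\tag{7}
$$

The constant $C$ includes the entropy of the Hilbert space and does not grow with $T$. This allows the trace to control every individual state. We use complex interpolation, in the spirit of the multivariate trace inequalities of Ref. [15].

For a unit vector $\Psi$, the function $u(z)=\ln\|\hat W(z)\Psi\|^2$ is subharmonic and vanishes on the real axis. Its derivative at $0$ in the imaginary direction is $2T\,\overline{\langle\hat F\rangle}$. On the upper half-disc of radius $\theta$ it lies below the harmonic function with the same boundary values. Comparing the two derivatives at $0$ and using Jensen's inequality, we obtain

$$
2T\,\overline{\langle\hat F\rangle}\le\frac{4}{\pi\theta}\int_0^\pi u(\theta e^{i\alpha})\frac{\sin\alpha}{2}\,d\alpha
\le\frac4{\pi\theta}\ln\int_0^\pi\mathrm{Tr}\big[\hat W^\dagger\hat W\big](\theta e^{i\alpha})\,\frac{\sin\alpha}2\,d\alpha .\tag{8}
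$$

The right side does not depend on $\Psi$. By Eq. (7) and Markov's inequality, for large $N$ the last logarithm is at most $N(C+4+7\delta\theta T)$ with probability at least $1-e^{-3N}$. Since $14/\pi<5$, on this event

$$
\frac1T\int_0^Te^{i\hat Ht}\,\Phi(\hat\nu)\,e^{-i\hat Ht}\,dt\le5\delta\tag{9}
$$

as an operator inequality, provided that $\lambda^2T$ exceeds a constant. Suitable choices of the classes and of $\Phi$ give both theorems (Sec. V).

*Discussion*— The proof of Eq. (7) makes the dephasing proposed in Ref. [7] precise for this generating function. The free theory allows a large family of Green functions, parametrized by Hermitian contractions that act separately in each narrow frequency window. These play the role of the soft modes. The interaction assigns a damping rate to each member of the family. An H-theorem shows that the rate can be small only if the occupations are close to a Fermi–Dirac function. This holds for arbitrary couplings between distant times, so revivals are included.

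The theorems have three limitations. First, they give an error that vanishes with $\lambda$, and we do not show that the eigenstate-to-eigenstate variation vanishes as $N\to\infty$ at fixed $\lambda$. Second, they control the profile on fixed energy scales and within blocks of $o(N)$ levels, but not on intermediate scales such as $\lambda^2$. Third, they make no statement about the many-body level spacings.

In conclusion, a weak extensive random interaction brings the occupation profile of every eigenstate of the chaotic Fermi gas close to equilibrium. On time average, it does the same for every initial state within the golden-rule time.

---

# Supplemental Material

Here we prove Proposition 1 and deduce the theorems. In Sec. I we write the generating function as a Grassmann average and define the admissible Green functions. In Sec. II we show that they control the free theory. In Sec. III we prove the H-theorem. In Sec. IV we combine these two results in the large-$N$ limit, and in Sec. V we derive Theorems 1 and 2.

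The constants $C,c>0$ may depend on $(\rho_b)$, $\Phi$, $\delta$ and the cutoff functions of Sec. I B, but not on $N$, $T\ge1$ or $\lambda\le1$. Constants $C_T,c_T$ may also depend on $T$. We write $\|\cdot\|_p$ for Lebesgue norms, $\|\cdot\|_{S_p}$ for Schatten norms, and $\widetilde g(u)=\int g(\omega)e^{-i\omega u}d\omega$.

## I. Path integral approach

### A. Grassmann representation

Let $X=[0,T]\times\{+,-\}$ be the closed time contour, with points $x=(t_x,\sigma_x)$. The $+$ branch runs forward and is followed by the $-$ branch, which runs backward. For a $2\times2$ matrix $M$ define

$$
C_{\varepsilon,M}(x,y)=\tfrac12e^{-i\varepsilon(t_x-t_y)}\big[\mathrm{sgn}(t_x-t_y)\,\mathbb 1+M\big]_{\sigma_x\sigma_y},\tag{S1}
$$

with $\mathrm{sgn}\,0=0$. Let $C_\varepsilon=C_{\varepsilon,M_0}$, where $M_0=\begin{pmatrix}0&1\\1&0\end{pmatrix}$.

Expand $2^{-N}\mathrm{Tr}\,\hat W^\dagger\hat W$ in the Dyson series around the free Hamiltonian. By Wick's theorem it is a Gaussian Grassmann average $\langle\cdot\rangle_0$, in which operators at the same point are ordered symmetrically. The variables $g_k(x,y)=\sigma_y\psi_k(x)\bar\psi_k(y)$ commute. Their average factorizes over $k$, and

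$$
\Big\langle\prod_ag_k(x_a,y_a)\Big\rangle_0=\det\big[C_{\varepsilon_k}(x_a,y_{a'})\big]_{a,a'}.\tag{S2}
$$

We use two properties of this determinant.

* **(P1)** Its modulus is at most $1$. For distinct points it is, up to a phase, the normalized trace of a product of fermion operators. For coinciding points it is the mean of such traces over a random ordering of the ties.
* **(P2)** It equals $\prod_ae^{-i\varepsilon_k(t_{x_a}-t_{y_a})}$ times a number that depends only on the branches and the contour order of the points.

By (P1), all expansions of exponentials inside $\langle\cdot\rangle_0$ below converge absolutely.

Put $G=N^{-1}\sum_kg_k$ and $\gamma_b(x)=N^{-1}\sum_{k\in b}g_k(x,x)$. The Grassmann symbol of $\hat F$ at $x$ is $N\Phi(-\sigma_x\gamma(x))$. The symbol of $\hat c_i^\dagger\hat c_j^\dagger\hat c_l\hat c_k$ is $\bar\psi_i\bar\psi_j\psi_l\psi_k$ plus terms containing a Kronecker delta. The symbol $v$ of $\hat V$ therefore has covariance

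$$
\mathbb E\,v(x)v(y)=\tfrac N4[G(x,y)G(y,x)]^2+\dots
$$

The omitted terms have at most three free level indices. They form a polynomial of degree at most three in $G(x,y)$, $G(y,x)$, $G(x,x)$ and $G(y,y)$, with coefficients bounded in $N$. We may average over $J$ term by term, since $\mathbb E\,e^{2\lambda T\|\hat V\|}<\infty$. With $z_+=z$ and $z_-=\bar z$, the result is

$$
2^{-N}\,\mathbb E\,\mathrm{Tr}\,\hat W^\dagger\hat W=\big\langle e^{NS+\mathcal R}\big\rangle_0,\tag{S3}
$$

$$
S=-\frac{\lambda^2}8\iint\sigma_x\sigma_y\,[G(x,y)G(y,x)]^2\,dx\,dy-i\int\sigma_xz_{\sigma_x}\Phi(-\sigma_x\gamma(x))\,dx.\tag{S4}
$$

Here $\mathcal R$ is the integral of the omitted terms. Its coefficients have total modulus at most $C_T$.

A *field* is a tuple $\mathbf G=(G,(\gamma_b))$ of bounded complex functions on $X^2$ and on $X$. Equation (S4) defines $S(\mathbf G)$ for any field. A *source* $\Xi=(\Sigma,(\phi_b))$ is a tuple of the same kind. Fix an integer $q\ge\max(4,\deg\Phi)$, put $p=q/(q-1)$, and define

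$$
\Xi\cdot\mathbf G=\iint\Sigma(y,x)G(x,y)+\sum_b\int\phi_b\gamma_b,\qquad |\Xi|=\|\Sigma\|_1+\sum_b\|\phi_b\|_1,
$$

$$
\mathcal N(\Xi)=\|\Sigma\|_{4/3}^{4/3}+\sum_b\|\phi_b\|_p^p,\qquad
\mathcal P(\mathbf G)=\|G\|_4^4+\sum_b\|\gamma_b\|_q^q .
$$

Regard $\Sigma$ as an integral operator and $\phi_b$ as a multiplication operator. Equation (S2) gives

$$
\big\langle e^{N\Xi\cdot\mathbf G}\big\rangle_0=\prod_b\prod_{k\in b}Z(\varepsilon_k,\Sigma+\phi_b),\qquad Z(\varepsilon,A)=\det(1+C_\varepsilon A).\tag{S5}
$$

The determinant is defined by its Fredholm series. Equivalently, it is the regularized determinant $\det_2(1+C_\varepsilon A)$ times the exponential of the integral of the diagonal of $C_\varepsilon A$ [16].

### B. Admissible Green functions

Fix a compact interval $I'$ containing $\bar I$ in its interior. For each $\eta\in(0,1]$, choose smooth real functions $\chi_b$ supported in $I'$ with $\rho_b\le\chi_b^2\le\rho_b+\eta$. Choose also finitely many smooth real functions $\varphi_j$, each supported in an interval $I_j$ of length $\eta$, with $\sum_j\varphi_j^2=1$ on $I'$. Put $\rho_{bj}=\rho_b\varphi_j^2$ and $\chi_{bj}=\chi_b\varphi_j$.

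Let $e_x(\omega)=e^{i\omega t_x}|\sigma_x\rangle$. For Hermitian contractions $\mathcal J_{bj}$ on $L^2(\mathbb R;\mathbb C^2)$, define

$$
G_{bj}(x,y)=\tfrac12\delta_{\sigma_x\sigma_y}\mathrm{sgn}(t_x-t_y)\,\widetilde\rho_{bj}(t_x-t_y)+\tfrac12\big(\chi_{bj}e_x,\ \mathcal J_{bj}\,\chi_{bj}e_y\big).\tag{S6}
$$

Let $\mathcal K$ be the convex set of fields with $G=\sum_{b,j}G_{bj}$ and $\gamma_b(x)=\sum_jG_{bj}(x,x)$. The value of $\eta$ is chosen in Sec. III.

## II. The single-particle determinant

**Proposition 2.** *For each $\eta$ there is $C_1$, independent of $T\ge1$, such that every source satisfies*

$$
\sum_b\int\rho_b(\varepsilon)\ln|Z(\varepsilon,\Sigma+\phi_b)|\,d\varepsilon\le\Gamma(\Xi):=\sup_{\mathbf G\in\mathcal K}\mathrm{Re}\,\Xi\cdot\mathbf G+C_1\big(1+\mathcal N(\Xi)\big).\tag{S7}
$$

### A. A matrix inequality

We use two published estimates, whose constants do not depend on the dimension.

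* Triangular truncation is bounded on $S_{4/3}$ (Macaev's theorem [17]).
* If $h$ is Hölder-$1/3$ on the unit circle and $U,U'$ are unitary, then $\|h(U)-h(U')\|_{S_4}\le C_h\|U-U'\|_{S_{4/3}}^{1/3}$ (Aleksandrov and Peller [18]).

**Lemma 1.** *Let $\varrho\ge0$ be compactly supported and Hölder-$1/3$. Let $\chi$ be smooth, real and compactly supported, with $\chi^2\ge\varrho$. Put $\mathcal U(\zeta)=\int\varrho(\varepsilon)\ln|\zeta-\varepsilon|\,d\varepsilon$, and let $a=\mathcal U'$ on the real axis. Let $\omega$ be a Hermitian matrix, $w=(1+\omega^2)^{-1/4}$, and $A$ any matrix of the same size. If $s_j$ are the singular values of $wAw$, then*

$$
\int\varrho(\varepsilon)\ln\big|\det\big(1+i(\omega-\varepsilon)^{-1}A\big)\big|\,d\varepsilon\le\mathrm{Re\,Tr}[ia(\omega)A]+\pi\big\|\chi(\omega)\tfrac{A+A^\dagger}2\chi(\omega)\big\|_{S_1}+C\sum_j\min(s_j,s_j^{4/3}),\tag{S8}
$$

*where $C$ depends only on $\varrho$ and $\chi$.*

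*Proof.* We first remove the singular values larger than $c_0=1/10$. With the singular vectors fixed, the determinant is affine in each $s_j$. For an affine function $\ell$ and $s\ge0$, Jensen's formula gives

$$
\ln|\ell(s)|\le\ln(1+s/c_0)+\int_0^{2\pi}\ln|\ell(c_0e^{i\alpha})|\,\frac{d\alpha}{2\pi}.
$$

We may therefore replace each $s_j>c_0$ by $c_0e^{i\alpha_j}$ and average over the phases, at a cost $C\sum_{s_j>c_0}s_j$. The first two terms on the right of Eq. (S8) change by the same order, because $|a|\le Cw^2$ and $|\chi|\le Cw$.

It remains to treat $\|wAw\|\le c_0$. Put $\kappa=\|wAw\|_{S_{4/3}}$, and write $\simeq$ for equality up to $O(\kappa^{4/3})$. Note that $\|wAw\|_{S_2}^2\le\kappa^{4/3}$. The left side of Eq. (S8) equals $\sum_j\mathcal U(\zeta_j)-\mathrm{Tr}\,\mathcal U(\omega)$, where $\zeta_j$ are the eigenvalues of $\omega+iA$.

Let $\beta(\zeta)=(\zeta-i)/(\zeta+i)$ and $\mu=\int\varrho$, and define $u$ by

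$$
\mathcal U(\zeta)=\tfrac\mu2\ln|\zeta^2+1|+u(\beta(\zeta)).
$$

Expanding $\ln\det(1+i(\omega\pm i)^{-1}A)$ shows that the first term contributes

$$
\simeq\mathrm{Re\,Tr}\big[i\mu\omega(1+\omega^2)^{-1}A\big].\tag{S9}
$$

For real $\varepsilon$ write $\beta(\varepsilon)=e^{i\vartheta}$, so that $d\vartheta/d\varepsilon=2/(1+\varepsilon^2)$. Define $\varrho_\circ=\varrho\,d\varepsilon/d\vartheta$ and $\chi_\circ=\chi\,(d\varepsilon/d\vartheta)^{1/2}$ on the circle. Up to a constant,

$$
u(e^{r+i\vartheta})=\int\varrho_\circ(e^{i\vartheta'})\Big[\ln\big|1-e^{-|r|+i(\vartheta-\vartheta')}\big|+\tfrac{|r|}2\Big]d\vartheta'.
$$

The derivative of this expression in $|r|$ is $\pi$ times the Poisson integral of $\varrho_\circ$. Hence

$$
u(e^{r+i\vartheta})=u(e^{i\vartheta})+\pi\varrho_\circ(e^{i\vartheta})|r|+O(|r|^{4/3}).\tag{S10}
$$

On the circle, $u'=du/d\vartheta$ is a multiple of the conjugate function of $\varrho_\circ$. It is Hölder-$1/3$ by Privalov's theorem.

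Let $B_0=\beta(\omega)$, which is unitary, and let $B=\beta(\omega+iA)$. The resolvent expansion gives $\|B-B_0\|\le2/9$, $\|B-B_0\|_{S_{4/3}}\le C\kappa$, and

$$
\big\|(B-B_0)B_0^{-1}+2(\omega+i)^{-1}A(\omega-i)^{-1}\big\|_{S_1}\le C\kappa^{4/3}.\tag{S11}
$$

Choose an orthonormal basis in which $B$ is upper triangular, with diagonal entries $e^{r_j+i\vartheta_j}$. We have $\|B^\dagger-B^{-1}\|_{S_{4/3}}\le C\kappa$. The diagonal entries of this matrix have modulus $2|\sinh r_j|$, and its strictly lower triangular part is that of $B^\dagger$. By Macaev's theorem, the unitary $B_1=\mathrm{diag}(e^{i\vartheta_j})$ satisfies

$$
\|B_1-B_0\|_{S_{4/3}}\le C\kappa,\qquad \sum_j|r_j|^{4/3}\le C\kappa^{4/3}.
$$

Write $B_1=e^{iY}B_0$ with $Y$ Hermitian, $\|Y\|\le\pi$ and $\|Y\|_{S_{4/3}}\le C\kappa$. The Aleksandrov–Peller estimate and Hölder's inequality give

$$
\mathrm{Tr}\,u(B_1)-\mathrm{Tr}\,u(B_0)=\int_0^1\mathrm{Tr}\big[u'(e^{isY}B_0)Y\big]ds\simeq\mathrm{Tr}\big[u'(B_1)Y\big].
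$$

The matrix $\Theta=(B-B_0)B_1^{-1}=BB_1^{-1}-e^{-iY}$ has diagonal entries $r_j+iY_{jj}+O(r_j^2+(Y^2)_{jj})$. These errors sum to $O(\kappa^{4/3})$. Using Eq. (S10), we find

$$
\sum_ju(\beta(\zeta_j))-\mathrm{Tr}\,u(B_0)\simeq\mathrm{Im\,Tr}\big[u'(B_1)\Theta\big]+\pi\,\mathrm{Re\,Tr}\big[\chi_\circ(B_1)\mathcal J\chi_\circ(B_1)\Theta\big].
$$

Here $\mathcal J$ is the diagonal Hermitian contraction with entries $\mathrm{sgn}(r_j)\,(\varrho_\circ/\chi_\circ^2)(e^{i\vartheta_j})$, with $0/0=0$.

Replace $B_1$ by $B_0$ everywhere on the right, including in $\Theta$, while keeping $\mathcal J$ fixed. Each replacement costs $O(\kappa^{1/3}\cdot\kappa)$. Then insert Eq. (S11). The first term combines with Eq. (S9) to give $\mathrm{Re\,Tr}[ia(\omega)A]$. The second becomes $\pi\,\mathrm{Re\,Tr}[\chi(\omega)\mathcal J'\chi(\omega)A]$ with a Hermitian contraction $\mathcal J'$. This is bounded by the trace norm in Eq. (S8). ∎

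### B. Proof of Proposition 2

Both sides of Eq. (S7) split into sums over $(b,j)$. It suffices to treat one term, with $\varrho=\rho_{bj}$, $\chi=\chi_{bj}$ and $A=\Sigma+\phi$, where $\phi=\phi_b$.

*Boundary conditions.* For $U\in\mathrm U(2)$, let $\omega_U$ be the self-adjoint operator $i\partial_t$ on $L^2(X)$ with boundary condition $\psi(T)=U\psi(0)$. Then

$$
i(\omega_U-\varepsilon)^{-1}=C_{\varepsilon,M},\qquad M=(U-e^{-i\varepsilon T})^{-1}(U+e^{-i\varepsilon T}).
$$

For Haar-distributed $U$ and real $\varepsilon$, the law of $M$ does not depend on $\varepsilon$ or $T$. The matrix $M$ enters Eq. (S1) as a perturbation of rank two, so $P(M)=\det(1+C_{\varepsilon,M}A)$ is a polynomial of degree at most two. Every such polynomial satisfies

$$
\ln|P(M_0)|\le C+\mathbb E_U\ln|P(M)|.\tag{S12}
$$

To see this, take $\varepsilon=0$. Then $Q=P(M)\det(U-1)^2$ is a trigonometric polynomial of bounded degree in the Euler angles of $U$. Equivalence of norms gives $|P(M_0)|\le C\sup|Q|$. By Mahler's inequality [19], $\ln(\sup|Q|/|Q|)$ has bounded integral over these angles. This function is nonnegative and the Haar density is bounded, so Eq. (S12) follows.

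It therefore suffices to bound $\int\varrho\ln|\det(1+i(\omega_U-\varepsilon)^{-1}A)|$ on average over $U$.

*Frequency cutoff.* Apply Lemma 1 to the compressions of $\omega_U$ and $A$ to the spectral subspace $|\omega_U|\le\Lambda$. As $\Lambda\to\infty$, the determinants converge locally uniformly in $\varepsilon$ away from the spectrum. Indeed, $\det_2$ is continuous in the Hilbert–Schmidt norm, and symmetric Fourier sums reproduce the convention $\mathrm{sgn}\,0=0$ on the diagonal. After multiplication by $\det(U-e^{-i\varepsilon T})$, the determinants are entire and converge locally uniformly everywhere.

We can now pass to the limit using the following fact, obtained by factoring out the zeros with Hurwitz's theorem.

**(H)** If entire functions $h_n$ converge locally uniformly to $h\not\equiv0$, then $\ln|h_n|\to\ln|h|$ in $L^1_{\rm loc}(\mathbb R)$.

If the limiting determinant vanishes identically, there is nothing to prove. It remains to estimate the three terms on the right of Eq. (S8).

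*Third term.* The eigenvalues of $\omega_U$ form two progressions of spacing $2\pi/T$, and its eigenfunctions are bounded by $T^{-1/2}$. The Kato–Seiler–Simon interpolation argument [16], between $S_2$ and $S_\infty$, gives

$$
\|w\phi w\|_{S_p}\le\big\||\phi|^{1/2}w\big\|^2_{S_{2p}}\le C\|\phi\|_p ,
$$

since $w^{2p}$ is integrable for $p>1$. For real $s$ we also have $\|w^{2+is}\Sigma w^{2+is}\|_{S_1}\le C\|\Sigma\|_1$ and $\|w^{is}\Sigma w^{is}\|_{S_2}=\|\Sigma\|_2$. Complex interpolation gives $\|w\Sigma w\|_{S_{4/3}}\le C\|\Sigma\|_{4/3}$.

Now use $s_{2j-1}(A'+A'')\le s_j(A')+s_j(A'')$ and $\min(s,s^{4/3})\le s^p$. The third term is at most $C\mathcal N(\Xi)$, uniformly in $\Lambda$ and $U$.

*First term.* Averaging over the overall phase of $U$ shifts the eigenvalues uniformly. The mean kernel of the truncated operator $ia(\omega_U)$ is therefore

$$
\delta_{\sigma_x\sigma_y}\int_{-\Lambda}^\Lambda ia(\omega)e^{-i\omega(t_x-t_y)}\frac{d\omega}{2\pi}.
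$$

This tends to the first term of Eq. (S6) in $L^2$, and to zero on the diagonal. Since $a(\omega)=\mu\omega/(1+\omega^2)+O((1+\omega^2)^{-1})$, the truncated traces converge boundedly in $U$. We may thus exchange the limit and the average.

*Second term.* It equals $\pi\,\mathrm{Re\,Tr}[\chi(\omega_U)\mathcal J\chi(\omega_U)A]$ for some Hermitian contraction $\mathcal J$ on $L^2(X)$. The kernel of $\chi(\omega_U)$ is

$$
\frac1{2\pi}\sum_{m\in\mathbb Z}\widetilde\chi(t_x-t_y+mT)\,U^{-m}.
$$

Keep only $m=0$ in both factors, extend $\mathcal J$ by zero to the whole time axis, and Fourier transform. This produces a kernel of the form of the second term in Eq. (S6).

The terms with $m\ne0$ have a row at $x$ whose $L^2$ norm is at most $C(1+\min(t_x,T-t_x))^{-2}$, because $\widetilde\chi$ decays rapidly. The discarded kernel $E$ therefore satisfies

$$
\sup|E|+\|E\|_2+\int|E(x,x)|\,dx\le C .
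$$

It contributes at most $C(\|\Sigma\|_{4/3}+\|\phi\|_p)\le C(1+\mathcal N(\Xi))$. This proves Eq. (S7). ∎

## III. Dephasing and the H-theorem

### A. Detailed balance

Write $d\Omega=2\pi\delta(\omega_1+\omega_2-\omega_3-\omega_4)\,d^4\omega$, and let a subscript $i$ denote evaluation at $\omega_i$. The next lemma is a one-dimensional version of the classification of Boltzmann–Fermi–Dirac equilibria [20].

**Lemma 2.** *Let $n:I\to[0,1]$ be measurable and put $\bar n=1-n$. If $n_1n_2\bar n_3\bar n_4=\bar n_1\bar n_2n_3n_4$ holds $d\Omega$-almost everywhere on $I^4$, then $n$ agrees almost everywhere with an element of $\mathcal F$.*

*Proof.* Extend both $n$ and $\bar n$ by zero. The function $\alpha(s)=\int n(y+s)\bar n(y)\,dy$ is continuous. Set $(\omega_1,\dots,\omega_4)=(x+s,y,x,y+s)$ and integrate over $y$. This gives

$$
\alpha(-s)\,n(x+s)\bar n(x)=\alpha(s)\,\bar n(x+s)n(x).\tag{S13}
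$$

By continuity of translations in $L^1$, this holds for every $s$ and almost every $x$.

Suppose that $\alpha(0)>0$. Then $\alpha(\pm s)>0$ for small $s$. The sets $\{n=0\}$ and $\{n=1\}$ are invariant under small translations within $I$ and do not have full measure, so they are null. The function $\ell=\ln(n/\bar n)$ satisfies $\ell(x+s)-\ell(x)=\ln[\alpha(s)/\alpha(-s)]$. The right side is continuous and locally additive in $s$, hence linear. Thus $\ell$ is affine.

Suppose that $\alpha(0)=0$. Then $n$ is an indicator, and the two sides of Eq. (S13) have disjoint supports. Hence $\alpha(s)\alpha(-s)=0$. Along some sequence $s\downarrow0$, the differences $n(x+s)-n(x)$ therefore have a single sign in $I$. The distributional derivative of $n$ has that sign too, so $n$ is monotone. ∎

### B. The dephasing rate

For $\mathbf G\in\mathcal K$ define

$$
\mathcal D(x)=\frac18\,\mathrm{Re}\int\sigma_x\sigma_y\,[G(x,y)G(y,x)]^2\,dy .
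$$

Fix $x$ and introduce the $\mathbb C^2$-valued functions

$$
v_{bj}=1_{I_j}\,e^{-i\omega t_x}\mathcal J_{bj}\chi_{bj}e_x,\qquad\xi_b=\sum_j\chi_{bj}v_{bj},\qquad\xi=\sum_b\xi_b .
$$

Denote the component on the branch $\sigma_x$ by $\parallel$ and the other one by $\perp$. The Cauchy–Schwarz inequality and the properties of $\mathcal J_{bj}$ give

$$
|\xi_b|^2\le\chi_b^2\sum_j|v_{bj}|^2,\qquad\int|v_{bj}|^2\le\int\chi_{bj}^2,\qquad\int\chi_{bj}v_{bj}^\parallel\in\mathbb R.\tag{S14}
$$

In particular, $\widetilde\xi$ is bounded in $L^2\cap L^\infty$, uniformly in $\eta$.

The first term of Eq. (S6) is an anti-Hermitian kernel and the second is Hermitian. It follows that $\gamma_b(x)=\frac12\int\xi_b^\parallel$ and

$$
128\,\mathcal D(x)=\int_{-t_x}^{T-t_x}\Big\{\mathrm{Re}\Big(\big[(\widetilde\rho+\widetilde\xi^\parallel)\,\overline{(\widetilde\rho-\widetilde\xi^\parallel)}\,\big]^2\Big)-|\widetilde\xi^\perp|^4\Big\}\,du.\tag{S15}
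$$

We also obtain the following bounds on $\mathcal K$, uniformly in $\eta$:

$$
|G|+|\gamma_b|+|\mathcal D|\le C,\qquad\|G\|_4^4\le CT.\tag{S16}
$$

**Lemma 3.** *Consider a sequence of choices of $\eta$, $T$, $\mathbf G\in\mathcal K$ and $x$, with $\eta\to0$ and $\min(t_x,T-t_x)\to\infty$. Then $\liminf\mathcal D(x)\ge0$. If $\mathcal D(x)\to0$, the distance of $-\sigma_x\gamma(x)$ from $\mathcal E$ tends to zero.*

*Proof.* We may pass to subsequences. By Eq. (S14), every continuous $\alpha\ge0$ satisfies

$$
\limsup\int\alpha|\xi_b|^2\le\int\alpha\rho_b^2 .
$$

Along a subsequence, $\xi_b^\parallel$ therefore converges weakly in $L^2$ to $\rho_bm_b$, with $|m_b|\le1$. The last relation in Eq. (S14) shows that $m_b$ is real, because a continuous test function is nearly constant on each $I_j$.

Define

$$
\rho m=\sum_b\rho_bm_b,\qquad \rho^\pm=\rho(1\pm m),\qquad r=\xi-\rho m\,|\sigma_x\rangle .
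$$

Weak convergence gives $\limsup\int\alpha\,\big|\xi_b-\rho_bm_b|\sigma_x\rangle\big|^2\le\int\alpha\rho_b^2(1-m_b^2)$. By Minkowski's inequality and Lebesgue differentiation, every weak limit of the measures $|r|^2d\omega$ has density at most $h^2$, where

$$
h=\sum_b\rho_b\sqrt{1-m_b^2}\ \le\ \sqrt{\rho^+\rho^-}.\tag{S17}
$$

This inequality follows from strict concavity. Equality requires $m_b=m$ wherever $\rho_b>0$.

Insert $\xi^\parallel=\rho m+r^\parallel$ into Eq. (S15). The function $\widetilde r^\parallel$ is bounded in $L^4\cap L^\infty$ and tends to zero pointwise. Every mixed term, containing both $\widetilde r^\parallel$ and one of the fixed $L^4$ functions $\widetilde\rho^\pm$, therefore has vanishing integral in the limit. Plancherel's theorem gives

$$
128\,\mathcal D(x)\ge\int\rho_1^+\rho_2^+\rho_3^-\rho_4^-\,d\Omega-\int|r_1||r_2||r_3||r_4|\,d\Omega-o(1).
$$

To bound the second integral, let $g$ be positive and continuous on $I'$ and zero outside. The arithmetic–geometric mean inequality gives

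$$
\int\prod_i|r_i|\,d\Omega\le2\pi\iint\frac{|r_1|^2|r_2|^2}{g_1g_2}\,(g*g)(\omega_1+\omega_2)\,d\omega_1d\omega_2 .
$$

The kernel on the right is continuous on $I'\times I'$, so in the upper limit we may replace $|r|^2$ by $h^2$. Let $g\ge s$ tend boundedly and almost everywhere to $h+s$ on $I'$, and then let $s\downarrow0$. The upper limit is at most $\int\prod_ih_i\,d\Omega$.

Symmetrizing the first integral under $(1,2)\leftrightarrow(3,4)$, we arrive at

$$
\begin{aligned}
128\liminf\mathcal D(x)\ge{}&\frac12\int\Big(\sqrt{\rho_1^+\rho_2^+\rho_3^-\rho_4^-}-\sqrt{\rho_1^-\rho_2^-\rho_3^+\rho_4^+}\Big)^2d\Omega\\
&+\int\Big(\prod_i\sqrt{\rho_i^+\rho_i^-}-\prod_ih_i\Big)d\Omega .
\end{aligned}\tag{S18}
$$

Both terms are nonnegative, which proves the first claim.

If $\mathcal D(x)\to0$, both terms vanish. The first gives $f=(1+m)/2\in\mathcal F$, by Lemma 2. The second is at least the fourth power of the $L^4$ norm of the Fourier transform of $\sqrt{\rho^+\rho^-}-h$. Hence equality holds in Eq. (S17), and $\gamma_b(x)\to\int\rho_b(f-\frac12)$. Finally $\mathcal E=-\mathcal E$, because $\mathcal F$ is invariant under $f\mapsto1-f$. ∎

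### C. Bound on the action

By Lemma 3 there is $c>0$ with the following property: if $\eta$ is small and $\min(t_x,T-t_x)$ is large, then $|\Phi(-\sigma_x\gamma(x))|>2\delta$ implies $\mathcal D(x)\ge c$. By Eq. (S16), we can choose $\theta_0>0$ so that $\theta_0|\Phi(-\sigma_x\gamma(x))|\le c$ always.

We now fix $\eta$ small and $L$ large, so that in addition $\mathcal D(x)\ge-\theta_0\delta$ for $L\le t_x\le T-L$. At all such points,

$$
\theta_0|\Phi(-\sigma_x\gamma(x))|-\mathcal D(x)\le3\theta_0\delta .
$$

The remaining points have measure at most $4L$. For $|z|=\theta=\theta_0\lambda^2$, integration over $X$ gives $\mathrm{Re}\,S\le6\delta\theta T+C\lambda^2$ on $\mathcal K$.

Let $\mathbf G_0\in\mathcal K$ and let $\mathbf E$ be any field. Young's inequality and Eq. (S16) give

$$
|S(\mathbf G_0+\mathbf E)-S(\mathbf G_0)|\le\delta\theta T+C\lambda^2\mathcal P(\mathbf E).\tag{S19}
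$$

Consequently

$$
\mathrm{Re}\,S(\mathbf G_0+\mathbf E)\le7\delta\theta T+C\lambda^2\big(1+\mathcal P(\mathbf E)\big).\tag{S20}
$$

## IV. The large-$N$ limit

In this section $T$ and $\lambda$ are fixed. All estimates are uniform in $|z|=\theta$.

### A. Discretization of time

Divide $X$ into cells of equal length $\tau$. Let $\bar{\mathbf G}$ be the step field obtained by averaging $G$ over pairs of cells and $\gamma_b$ over cells. Put $S'=S(\mathbf G)-S(\bar{\mathbf G})+\mathcal R/N$, and define

$$
p_N(\Xi)=\big\langle e^{N\Xi\cdot\mathbf G+NS'}\big\rangle_0 .
$$

**Lemma 4.** *If $\tau$ is sufficiently small and $N$ is sufficiently large, then $|p_N(\Xi)|\le e^{N(\Gamma(\Xi)+4)}$ for all sources.*

*Proof.* By (P1), $|p_N(\Xi)|\le e^{N(|\Xi|+C_T)}$. Also $\Gamma(\Xi)\ge c_T|\Xi|^p-C_T$. It therefore suffices to treat $|\Xi|\le R_1$, with $R_1$ independent of $\tau$ and $N$.

For these sources, (P1) and (P2) show that $\varepsilon\mapsto Z(\varepsilon,\Sigma+\phi_b)$ ranges over a normal family of entire functions. On tuples $(Z_b)$ from its compact closure, the function $\exp\sum_b\int\rho_b\ln|Z_b|$ is continuous, by (H). By Dini's theorem it is the uniform limit, as $\eta_0\downarrow0$, of the same expression with $|Z_b|+\eta_0$ in place of $|Z_b|$.

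Since $\Gamma$ is bounded below, Proposition 2 and the convergence of the level distributions give an $\eta_0\in(0,1)$ such that

$$
\eta_0^N\le Z_*:=\prod_b\prod_{k\in b}\big(|Z(\varepsilon_k,\Sigma+\phi_b)|+\eta_0\big)\le e^{N(\Gamma(\Xi)+2)}\tag{S21}
$$

for large $N$. By equicontinuity, this holds uniformly in $|\Xi|\le R_1$.

Next write $S'$ as $C_T$ times the mean of a random *vertex*, generated as follows. Draw $x,y\in X$ and levels $k_1,\dots,k_q$ independently and uniformly. Draw also a monomial of $S$ or, with probability $1/N$, a monomial of $\mathcal R$. Replace the $a$-th factor of the monomial by $g_{k_a}$ with the same arguments. For a monomial of $S$, subtract a copy in which the arguments of each factor are resampled independently within their cells, keeping diagonal factors diagonal. Finally, multiply by a coefficient of modulus at most $1/2$, which includes any class restriction.

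Let $p_N^{(n)}$ be the term of $p_N$ of order $n$ in $S'$. We estimate it in two ways.

*Few vertices.* The $n$ vertices touch at most $qn$ levels. By (P1), a touched level contributes at most $e^{R_1}$. Every other level contributes its factor $Z$. Hence

$$
|p_N^{(n)}|\le Z_*\frac{(C_2N)^n}{n!},\qquad C_2=C_T(e^{R_1}/\eta_0)^q .
$$

For a small $\delta_1>0$, independent of $\tau$, the sum over $n\le\delta_1N$ is at most $e^NZ_*$.

*Many vertices.* Expand the source exponential as well. The terms with $j$ source factors and $n$ vertices have total weight at most $(R_1N)^j(C_TN)^n/(j!\,n!)$. For a large $R_2$, independent of $\tau$, those with $j+n>R_2N$ sum to at most $\eta_0^N$. Suppose then that $j+n\le R_2N$.

Call a pair (level, cell) a *slot*. A source factor occupies at most two slots. A vertex occupies the $2q$ slots formed from its levels and the cells of $x$ and $y$. Call a vertex *isolated* if it comes from $S$, its slots are distinct, and nothing else occupies them.

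Resampling an isolated vertex changes no contour order in Eq. (S2). By (P2), it only changes a phase by $O(\tau)$. A term with $m$ isolated vertices thus has an average of modulus at most $(C_T\tau)^m$.

Fix the source factors and reveal the vertices one at a time. Call a vertex *bad* if it comes from $\mathcal R$, has coinciding slots, or meets a slot that is already occupied. There are $2TN/\tau$ slots, so the conditional probability of this is at most $p_0=C(R_2\tau+1/N)$.

The vertices that are not bad occupy disjoint slots, and each bad vertex meets at most $2q$ of them. If fewer than $n/2$ vertices are isolated, at least $n/(4q+2)$ must be bad. The mean of $(C_T\tau)^m$ is therefore at most

$$
(C_T\tau)^{n/2}+2^np_0^{\,n/(4q+2)} .
$$

For small $\tau$ and large $N$, the remaining terms with $n>\delta_1N$ sum to at most $\eta_0^N$.

Altogether $|p_N|\le3e^NZ_*$, and Eq. (S21) proves the lemma. ∎

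Fix such a $\tau$, small enough that also $\mathcal P(\mathbf G_0-\bar{\mathbf G}_0)\le1$ for all $\mathbf G_0\in\mathcal K$. This is possible because the first term of Eq. (S6) is fixed and the second is uniformly Lipschitz in the times.

### B. Choice of the integration contour

Restrict now to step sources, for which $\Xi\cdot\mathbf G=\Xi\cdot\bar{\mathbf G}$. Identify step sources and step fields with $\mathbb C^D$ so that the pairing is the standard bilinear one. The dimension $D$ does not depend on $N$.

The function $\Gamma$ is convex. Convolving $\Gamma+4$ with a narrow, even, smooth probability density gives a smooth convex function $\Gamma_1$, with derivatives of polynomial growth, such that

$$
\Gamma(\Xi)+4\le\Gamma_1(\Xi)\le\sup_{\mathbf G\in\mathcal K}\mathrm{Re}\,\Xi\cdot\mathbf G+C\big(1+\mathcal N(\Xi)\big).
$$

Define the step field $\mathbf G_\Xi$ by $d\Gamma_1=\mathrm{Re}\,(d\Xi\cdot\mathbf G_\Xi)$. Then $\mathrm{Re}\,\Xi\cdot\mathbf G_\Xi-\Gamma_1(\Xi)$ is the Legendre transform of $\Gamma_1$ at $\mathbf G_\Xi$.

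The cell averages of $\mathcal K$ form a compact convex set, and the exponents in $\mathcal N$ and $\mathcal P$ are conjugate. Taking the Legendre transform of the upper bound on $\Gamma_1$ and using Lemma 4, we find that for each $\Xi$ there is $\mathbf G_0\in\mathcal K$ with

$$
\big|p_N(\Xi)\,e^{-N\Xi\cdot\mathbf G_\Xi}\big|\le\exp\Big(N\big[C-c\,\mathcal P(\mathbf G_\Xi-\mathbf G_0)\big]\Big).\tag{S22}
$$

The constants here are independent of $T$, $\tau$ and $\lambda$.

Convexity also gives $\mathrm{Re}\,\Xi\cdot\mathbf G_\Xi\ge\Gamma_1(\Xi)-\Gamma_1(0)\ge c_T|\Xi|^p-C_T$. Thus $\mathbf G_\Xi$ grows at least as a positive power of $|\Xi|$, and the right side of Eq. (S22) decays faster than any power.

We now use a weighted integral formula of Berndtsson's type [21]:

$$
p_N(\Xi_0)=\Big(\frac N\pi\Big)^D\int_{\mathbb C^D}p_N(\Xi)\,e^{N(\Xi_0-\Xi)\cdot\mathbf G_\Xi}\det\Big(\frac{\partial\mathbf G_\Xi}{\partial\bar\Xi}\Big)\,d^{2D}\Xi .\tag{S23}
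$$

To verify it, replace $\mathbf G_\Xi$ by $\mathbf G_\Xi+s(\bar\Xi-\bar\Xi_0)$ with $s\ge0$, where the bar on a source denotes complex conjugation. The integrand is a constant times the pullback of the closed holomorphic form

$$
p_N(\Xi)\,e^{N(\Xi_0-\Xi)\cdot\mathbf G}\,d^D\mathbf G\wedge d^D\Xi ,
$$

and it decays rapidly. By Stokes' theorem the integral does not depend on $s$. As $s\to\infty$ it becomes a normalized Gaussian integral concentrated at $\Xi_0$, which proves Eq. (S23).

Differentiating at $\Xi_0=0$ gives, for every polynomial $P$,

$$
\big\langle P(\bar{\mathbf G})\,e^{NS'}\big\rangle_0=\Big(\frac N\pi\Big)^D\int p_N(\Xi)\,e^{-N\Xi\cdot\mathbf G_\Xi}\,P(\mathbf G_\Xi)\det\Big(\frac{\partial\mathbf G_\Xi}{\partial\bar\Xi}\Big)d^{2D}\Xi .\tag{S24}
$$

### C. Proof of Proposition 1

Choose $\lambda_0$ so that the coefficient $C\lambda^2$ in Eqs. (S19) and (S20) is at most $c/2$, with $c$ from Eq. (S22). By Eq. (S19) and dominated convergence, Eq. (S24) extends to $P=e^{NS}$. Its left side is then the average in Eq. (S3).

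By Eqs. (S20) and (S22), the integrand is bounded by

$$
e^{N(C+7\delta\theta T)}\,e^{-\frac c2\min_{\mathbf G_0\in\mathcal K}\mathcal P(\mathbf G_\Xi-\mathbf G_0)}\,\Big|\det\frac{\partial\mathbf G_\Xi}{\partial\bar\Xi}\Big| .
$$

The last two factors have a finite integral that does not depend on $N$. The prefactor $(N/\pi)^D$ is subexponential, and the factor $2^N$ in Eq. (S3) only changes $C$. This proves Eq. (7). ∎

## V. Thermalization of the occupation numbers

### A. Proof of Theorem 1

Choose a smooth partition of unity $(\alpha_b)$ on the interval containing the levels, with supports in intervals of length at most $\delta/\|\rho\|_\infty$. Put $\rho_b=\alpha_b\rho$. Assign level $k$ to class $b$ independently with probability $\alpha_b(\varepsilon_k)$. Almost surely the classes have limiting densities $\rho_b$, and we fix one such assignment.

In Eq. (2), consider first the classes whose supports lie entirely below $\varepsilon$. All other levels below $\varepsilon$ lie within distance $\delta/\|\rho\|_\infty$ of it, and make up a fraction at most $\delta+o(1)$. The same holds for the integral. Hence

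$$
\hat\Delta\le\mathrm{dist}_{\ell^1}(\hat\nu,\mathcal E)+2\delta+o(1).
$$

By the Weierstrass theorem, choose $\Phi$ within $\delta$ of $\mathrm{dist}_{\ell^1}(\cdot,\mathcal E)$ on the cube $|\nu_b|\le1$. Then $|\Phi|\le\delta$ on $\mathcal E$, and Eq. (9) gives $\overline{\langle\hat\Delta\rangle}\le8\delta+o(1)$.

For Eq. (4), use two classes that split every complete block in half. Any sequence of such divisions has $\rho_1=\rho_2=\rho/2$, and $\Phi=\nu_1-\nu_2$ vanishes on $\mathcal E$. Proposition 1 holds for every such sequence with the same constants, so it holds uniformly over the divisions. There are at most $2^N$ of them. With probability at least $1-2^Ne^{-3N}$, Eq. (9) therefore holds for all of them at once.

Given a state, let class 1 contain the half of each block with the larger values of $\overline{\langle\hat n_k\rangle}$. Equation (9) then bounds the mean absolute deviation from the block medians by $5\delta+o(1)$. The deviation from the block means is at most twice as large.

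Take the smaller $\lambda_0$ and the larger $t_0$ from these two applications, and replace $\delta$ by $\delta/11$. ∎

### B. Proof of Theorem 2

We have $\|\mathbb E\hat V^2\|\le N/4$. The tail bound for Gaussian matrix series in dimension $d$ [22],

$$
\mathbb P(\|\hat V\|\ge s)\le2d\exp\big(-s^2/2\|\mathbb E\hat V^2\|\big),
$$

shows that $\|\hat V\|\le2N$ except with probability $2^{N+1}e^{-8N}$.

The set $\mathcal F$ is compact in $L^1(\rho)$. The map $\Pi$ is injective on it: for any $f,f'\in\mathcal F$ there is a nonzero affine function $\ell$ with $\ell\cdot(f-f')\ge0$, so equal moments force $f=f'$ almost everywhere on $I$. Hence there is $\delta_2>0$ such that

$$
|\Pi(f)-\Pi(f')|\le\delta_2\quad\Longrightarrow\quad\int\rho|f-f'|\le\delta/2 .
$$

Apply Theorem 1 with accuracy $\delta'\le\delta$. An eigenstate is stationary, so it satisfies $\langle\hat\Delta\rangle\le\delta'$ and Eq. (4) without the time average.

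For each configuration $n$, let $f_n$ attain the minimum $\Delta(n)$ in Eq. (2). Integration by parts shows that $\Pi(f_n)$ differs from $N^{-1}(\sum_kn_k,\sum_k\varepsilon_kn_k)$ by at most $C'\Delta(n)$, where $C'$ depends only on the interval containing the levels. In an eigenstate $\Psi$ we also have

$$
\Big\|\Big(\sum_k\varepsilon_k\hat n_k-Ne\Big)\Psi\Big\|=\lambda\|\hat V\Psi\|\le2\lambda N .
$$

The mean of $|\Pi(f_n)-(\nu,e)|$ with the weights $|\Psi(n)|^2$ is thus at most $C'\delta'+2\lambda$. By the definition of $f_{\nu,e}$,

$$
|\Pi(f_n)-\Pi(f_{\nu,e})|\le2|\Pi(f_n)-(\nu,e)|.
$$

Markov's inequality now gives

$$
\langle\hat\Delta_{f_{\nu,e}}\rangle\le\delta'+\frac\delta2+\frac{2(C'\delta'+2\lambda)}{\delta_2}.
$$

This is at most $\delta$ when $\delta'$ and $\lambda_0$ are small. ∎
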